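\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}_0}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{One Regret Bound Suffices: A Short Convergence Proof for Constrained Multi-Objective Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CR-MOPO is a natural policy gradient method that alternates between improving several objectives and repairing a violated constraint. Gu et al.\ (2024) state that, in tabular problems, its Pareto gap and constraint violation are $O(T^{-1/2})$ after $T$ iterations. We give a short proof of these rates. One exponential-weights inequality, valid on every sample path, covers both kinds of update and both value estimators. The only results we quote are the inequalities of Hoeffding and Azuma. The original statement is false if read literally, so we prove it with two repairs. Monte Carlo cost estimates must average a growing number of rollouts, and the output distribution must be reweighted if the total objective weight varies over time. We give a counterexample for each point.
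\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent often has several rewards to raise and several costs to keep below fixed limits. Gu et al.~\cite{gu} proposed Constraint-Rectified Multi-Objective Policy Optimization (CR-MOPO) for this task. When all estimated costs are acceptable, it ascends a weighted sum of the rewards. Otherwise it descends an offending cost. Their main result \cite[Theorem 5.2]{gu} bounds the Pareto gap and the constraint violation, both for temporal difference (TD) evaluation and for unbiased Monte Carlo evaluation.

Their proof passes through a policy improvement bound, a Lipschitz estimate for the value function, and a case distinction on whether half of the iterations are accepted. The last part is carried out once for each estimator, with an imported TD bound and two variance lemmas. We ask:
\begin{center}
\textbf{How much of this machinery does the guarantee need?}
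\end{center}
Very little of it is needed. In each state the algorithm runs exponential weights, whose regret is small for any bounded sequence of payoffs. Every rectification step contributes a definite amount to that regret. Subtracting these contributions shows that some step is accepted and that the accepted steps are good on average. Only the estimation noise then remains to be bounded.

This paper contributes the following. (1) A self-contained proof of both parts of the guarantee, with the learning rate and convergence rates of \cite{gu}. It uses one deterministic lemma and one short noise estimate per estimator. (2) Two improvements that need no extra work: the factor $\sqrt{|\cS||\cA|}$ in the rate can be removed, and the momentum condition can be relaxed. (3) Examples showing where the original statement needs repair. Section~\ref{sec:compare} lists the differences between the two statements.

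\section{Related Work}

\textbf{Policy Optimization as Online Learning.} Running an experts algorithm in every state is an idea of Even-Dar, Kakade and Mansour~\cite{ekm}. Agarwal et al.~\cite{aklm} developed it for the natural policy gradient (NPG), using the performance difference identity of Kakade and Langford~\cite{kl}. We combine this reduction with the textbook analysis of exponential weights \cite[Chapter 2]{cbl}.

\textbf{Switching Methods.} Alternating between objective and constraint steps goes back to Polyak~\cite{polyak}. Our accounting for the two kinds of step follows the convex analysis in Bayandina et al.\ \cite[Theorem 1]{bay}. There, too, one inequality gives both the existence and the quality of accepted steps, and the output is weighted by step size. Lan and Zhou~\cite{lz} and Tiapkin and Gasnikov~\cite{tg} allow inexact constraint values. Xu, Liang and Lan~\cite{crpo} brought switching to safe RL with CRPO. Kim et al.~\cite{kim} analyze a different multi-objective method under Slater's condition.

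\textbf{Estimation Noise.} Our TD bound is a simple instance of the standard unrolling argument for stochastic approximation; see \cite{dalal,qw} for more general results. Using momentum to decouple the weights from the noise is due to Zhou et al.~\cite{zhou}. To divide by the random number of accepted steps, we integrate a classical exponential bound for a martingale exceeding a line; see \cite{howard} for its history.

The closest work is \cite{gu}, whose argument follows that of \cite{crpo} and is the only earlier proof we know. The techniques above are all established. Our contribution is to show that they suffice, and to identify the hypotheses that the theorem needs.

\section{Preliminaries and Problem Formulation}

\subsection{Multi-Objective RL}

Consider a Markov decision process with finite state and action sets $\cS$ and $\cA$, kernel $\mathrm P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. It has rewards $r_1,\dots,r_m$, where $m\ge2$, and costs $r_{m+1},\dots,r_{m+p}$. All of them map $\cS\times\cA$ to $[0,r_{\max}]$. Let $V_i^\pi$ and $Q_i^\pi$ be the discounted value functions of $r_i$ under a policy $\pi$. Their values lie in $[0,R]$, where
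\[
R=r_{\max}/(1-\gamma).
\]
Put $f_i(\pi)=\EE_{s\sim\rho}V_i^\pi(s)=\EE_{(s,a)\sim\rho\cdot\pi}Q_i^\pi(s,a)$ and $F=(f_1,\dots,f_m)^\top$.

\subsection{Constrained Multi-Objective RL}

A policy is \emph{safe} if $f_i(\pi)\le c_i$ for all $i>m$. Fix any safe policy $\pi^*$, for instance a safe Pareto optimal one. Let $\nu^*(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\PP_{\pi^*}(s_h=s)$ be its state visitation distribution. As in \cite{gu}, the \emph{Pareto gap} of $\pi$ is
\[
G(\pi)=\min_{\lambda\in S_m}\lambda^\top\bigl(F(\pi^*)-F(\pi)\bigr),
\]
where $S_m$ is the probability simplex.

\section{Constraint-Rectified Multi-Objective Policy Optimization}\label{sec:alg}

The algorithm maintains a softmax policy $\pi_t(a\mid s)\propto e^{w_t(s,a)}$, starting from an arbitrary $w_0$. For $t=0,\dots,T-1$ it evaluates $\pi_t$, selects a table $g_t$, and sets
\begin{equation}\label{eq:update}
w_{t+1}=w_t+\eta g_t .
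\end{equation}

\subsection{Policy Evaluation}

Estimates $\bar Q_i^t$ of $Q_i^{\pi_t}$ are computed from fresh samples in one of two ways.

\paragraph{TD learning.} Start from any table $Q_0$ with entries in $[0,R]$. At step $k=1,\dots,K_{\mathrm{TD}}$, draw a pair $x=(s,a)\sim d_t$ and a successor pair $x'=(s',a')$ under $\mathrm P$ and $\pi_t$. Change only the entry $x$, by
\[
Q_k(x)=(1-\ell_k)Q_{k-1}(x)+\ell_k\bigl(r_i(x)+\gamma Q_{k-1}(x')\bigr),
\qquad \ell_k=k^{-\sigma},\quad 0<\sigma<1 .
\]
All iterates stay in $[0,R]$, and the last one is $\bar Q_i^t$. Gu et al.\ take $d_t$ to be the stationary state-action distribution of $\pi_t$, assumed nondegenerate. We allow any $d_t$ with $\kappa_t:=\min_x d_t(x)>0$.

\paragraph{Unbiased Q-estimation.} A rollout from $(s_0,a_0)$ draws an independent horizon $H$ with $\PP(H\ge h)=\gamma^{h/2}$, follows $\pi_t$, and returns $\sum_{h=0}^H\gamma^{h/2}r_i(s_h,a_h)$; see \cite{zhang}. This return has mean $Q_i^{\pi_t}(s_0,a_0)$. It lies in $[0,2R]$ because $1/(1-\sqrt\gamma)\le2/(1-\gamma)$. Each cost entry is the average of $n$ independent rollouts. Each reward entry uses a \emph{single} rollout, drawn independently of the cost estimates and of the batch below.

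\medskip
In both cases the cost $f_i(\pi_t)$, $i>m$, is estimated by the \emph{batch mean} $\bar J_i^t$. This is the average of $\bar Q_i^t$ over at least $n$ independent pairs from $\rho\cdot\pi_t$. The exact average $\EE_{\rho\cdot\pi_t}\bar Q_i^t$ may be used instead.

\subsection{Policy Improvement for Multiple Objectives}

If $\bar J_i^t\le c_i+\beta$ for all $i>m$, iteration $t$ is \emph{accepted} and joins the set $\cN$. At the $\tau$th accepted iteration, a weight rule proposes $\lambda_\tau\in\mathbb R^m$. In \cite{gu} the rule is the conflict-averse NPG (CA-NPG). Here it may depend in any way on the samples drawn so far. With momentum $\alpha_\tau\in[0,1]$ and a fixed initial vector $\widehat\lambda_0$, set
\[
u_t=\widehat\lambda_\tau=\alpha_\tau\widehat\lambda_{\tau-1}+(1-\alpha_\tau)\lambda_\tau,
\qquad
g_t=\frac1{1-\gamma}\sum_{i=1}^m u_t^i\,\bar Q_i^t .
\]
This is the tabular NPG step with scalar weights, which is the update analyzed in \cite[Appendix A]{gu}. The derivation of CA-NPG in their main text uses a damped Fisher matrix. Neither their proof nor ours treats that damping.

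\subsection{Constraint Rectification and Output}

If iteration $t$ is not accepted, choose any $i_t>m$ with $\bar J_{i_t}^t>c_{i_t}+\beta$ and set $g_t=-\bar Q_{i_t}^t/(1-\gamma)$.

The output $\pi_\out$ is $\pi_t$, where $t\in\cN$ is drawn with probability proportional to $\|u_t\|_1$. This is the uniform draw of \cite{gu} whenever the total weight is constant. We write $\EE_\out$ for expectation over this draw alone. If $\cN$ is empty, the output is $\pi_0$.

\section{Theoretical Analysis}

We use the boundedness hypothesis of \cite[Assumption 5.1]{gu}.

\begin{assumption}\label{ass}
The vectors $\widehat\lambda_0,\lambda_1,\lambda_2,\dots$ have entries in $[0,B_1]$, and the entries of each sum to at least $B_2>0$.
\end{assumption}

By convexity the same holds for every $u_t$. Enlarging $B_1$ if necessary, we take $mB_1\ge1$. Choose any numbers
\[
D\ge\max\bigl\{1,\ \EE_{s\sim\nu^*}\KL\bigl(\pi^*(\cdot\mid s)\,\|\,\pi_0(\cdot\mid s)\bigr)\bigr\},
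\qquad \eps\ge\sqrt{D/T},\qquad \delta\in(0,1].
\]
For uniform $\pi_0$, the value $D=\max\{1,\log|\cA|\}$ works for every $\pi^*$. Put $\Lambda=\log\bigl(4(m+p)|\cS||\cA|T/\delta\bigr)$ and
\begin{equation}\label{eq:par}
U=\frac{mB_1R}{1-\gamma},\qquad
\eta=\frac{D}{U\eps T},\qquad
\beta=10\,U\eps,\qquad
n\ge\frac{2\Lambda}{\eps^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Run the algorithm of Section~\ref{sec:alg} with the parameters \eqref{eq:par}, under Assumption~\ref{ass}.
\begin{itemize}
\item Suppose that TD learning is used, with arbitrary momentum, and that at iteration $t$
\begin{equation}\label{eq:K}
K_{\mathrm{TD}}\ge\max\left\{\Bigl(\frac{16\Lambda}{(1-\gamma)\kappa_t\eps^2}\Bigr)^{1/\sigma},\ \Bigl(\frac{2\Lambda}{(1-\gamma)\kappa_t}\Bigr)^{1/(1-\sigma)}\right\}.
\end{equation}
Then with probability at least $1-\delta$, the set $\cN$ is nonempty and
\[
\EE_\out G(\pi_\out)\le\frac\beta{B_2},\qquad
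\EE_\out f_i(\pi_\out)-c_i\le\beta+2\eps R\quad\text{for all }i>m.
\]
\item Suppose that unbiased Q-estimation is used, with $\alpha_\tau\ge1-1/(2\sqrt\tau)$ and $\delta=T^{-1/2}$. Then, in expectation over all randomness,
\[
\EE\, G(\pi_\out)\le\frac\beta{B_2},\qquad
\EE f_i(\pi_\out)-c_i\le\beta+3\eps R\quad\text{for all }i>m.
\]
\end{itemize}
Both violation bounds are at most $1.3\beta$.
\end{theorem}

The proof is in Appendix~\ref{app}.

\subsection{Comparison with the Original Statement}\label{sec:compare}

The choice $\eps=\sqrt{|\cS||\cA|D/T}$ gives
\[
\eta=\frac{(1-\gamma)^2}{r_{\max}mB_1}\sqrt{\frac{D}{|\cS||\cA|T}},
\qquad
\beta=\frac{10\,r_{\max}mB_1\sqrt{|\cS||\cA|D}}{(1-\gamma)^2\sqrt T}.
\]
These are the orders in \cite[Theorem 5.2]{gu}, where $r_{\max}$ and $D$ count as constants. The momentum condition there, $1-\alpha_\tau\le(1-\gamma)/(m\tau\sqrt{|\cS||\cA|})$, implies ours. The choice $\eps=\sqrt{D/T}$ removes the factor $\sqrt{|\cS||\cA|}$ from the rate, at the price of more accurate evaluation. The statements differ in four further ways, of which the first two are repairs.

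\begin{enumerate}
\item \emph{Sample sizes.} The original theorem does not specify the batch size or the number of rollouts, and the discussion after it suggests that they need not grow. With a fixed number of cost rollouts its conclusion is false (Example~\ref{ex:roll}). We show that $\widetilde O(T/(|\cS||\cA|))$ rollouts suffice for costs, and that one suffices for rewards.

\item \emph{Output distribution.} Assumption~\ref{ass} is all that the original proof uses about the weights, and it does not justify a uniform draw (Example~\ref{ex:unif}). The scalar CA-NPG weights have the form $\xi_i(\theta_i+\psi_2)$, with $\theta\in S_m$, fixed preferences $\xi_i$ and fixed $\psi_2>0$. Take $\widehat\lambda_0$ of this form too. For equal preferences the total weight is constant, so our draw is uniform. For unequal preferences, apply the theorem to the rewards $\xi_ir_i$ and weights $\theta_i+\psi_2$. This covers the uniform draw, with the gap measured in the scaled rewards.

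\item \emph{The TD constant.} With the first choice of $\eps$, the first entry of \eqref{eq:K} is $\widetilde O\bigl((T/((1-\gamma)\kappa_t|\cS||\cA|))^{1/\sigma}\bigr)$. The second is a burn-in that is polylogarithmic in $T$ for fixed $\kappa_t$. This is within the order stated in \cite{gu}, where the dependence on the sampling distribution is left inside the $\widetilde O$. Some such dependence is unavoidable (Example~\ref{ex:td}). We display it because, under on-policy sampling, $\kappa_t$ is very small when $\pi_t$ is nearly deterministic.

\item \emph{The violation constant.} We obtain $1.3\beta$ where \cite{gu} print $\beta$, a quantity that they specify only up to a constant. The excess is the error of the acceptance test. The detailed TD theorem in their appendix has a similar extra term.
\end{enumerate}

\section{Examples}

These examples explain the hypotheses and are not used in the proof. In each, $m=2$, $p=1$, $w_0=0$, and $\eta$ and $\beta$ are of order $T^{-1/2}$. Write $\eta'=\eta/(1-\gamma)$.

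\begin{example}[A fixed number of cost rollouts fails]\label{ex:roll}
Fix $n$, and choose $\gamma\le1/100$ with $(1-\sqrt\gamma)^n\ge0.9$. Take one state, actions $a\in\{0,1\}$, $r_1(a)=r_2(a)=r_3(a)=a$, $c_3=1$, and any weights with total $1$. Every estimate $\bar Q_i^t(a)$ lies in $[a,a+\frac19]$. So $w_t(1)-w_t(0)$ rises by at least $\frac89\eta'$ at an accepted step, and falls by at most $\frac{10}9\eta'$ otherwise.

With probability at least $0.9$, independently at each iteration, all $n$ cost rollouts from action $1$ have $H=0$. The cost table is then at most $1$, and the step is accepted whatever the batch. By the strong law of large numbers, with probability tending to $1$, at least $0.8t$ of the first $t$ steps are accepted for all $t\in[T^{2/3},T]$. For these $t$ we have $w_t(1)-w_t(0)\ge\frac49\eta'T^{2/3}\to\infty$. Hence $\EE f_3(\pi_\out)-c_3\to\gamma/(1-\gamma)>0$, although $\beta\to0$.
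\end{example}

\begin{example}[A uniform draw can fail when the total weight varies]\label{ex:unif}
Take one state, three actions $\mathsf a,\mathsf b,\mathsf c$, exact evaluation, and
\[
r_1=(\tfrac14,0,1),\qquad r_2=(1,\tfrac12,0),\qquad r_3=(\tfrac12,0,1),\qquad c_3=\tfrac1{2(1-\gamma)}.
\]
Let $\pi^*$ always play $\mathsf a$. It is safe and uniquely maximizes $f_2$, so it is Pareto optimal. Use the weights $(1,0)$ for $t<T/2$ and $(0,\frac18)$ afterwards. They satisfy Assumption~\ref{ass}; we do not claim that CA-NPG would select them.

Let $x=(w_t(\mathsf a)-w_t(\mathsf b))/\eta'$ and $y=(w_t(\mathsf c)-w_t(\mathsf b))/\eta'$. A rectification step adds $(-\frac12,-1)$ to $(x,y)$. An accepted step adds $(\frac14,1)$ in the first half of the run and $(\frac1{16},-\frac1{16})$ in the second. A step is accepted exactly when $\pi_t(\mathsf c)-\pi_t(\mathsf b)\le2(1-\gamma)\beta$, and in particular when $y\le0$.

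In the first half, $y$ is therefore a nonnegative integer and $x\le y$. Thus $\pi_t(\mathsf c)-\pi_t(\mathsf b)\ge\frac12\tanh(\eta'y/2)$, and the test keeps $y=O(1)$. It follows that $T/4+O(1)$ of these steps are accepted and that $x=-t/8+O(1)$. Apart from $o(T)$ steps, $\pi_t\to(0,\frac12,\frac12)$ and $(1-\gamma)G(\pi_t)\to-\frac14$.

In the second half, $y$ falls by at least $\frac1{16}$ per step. So all but $O(1)$ steps are accepted, while $x\le-T/32+O(1)$. Apart from $o(T)$ steps, $\pi_t\to(0,1,0)$ and $(1-\gamma)G(\pi_t)\to\frac14$. The uniform average of $G(\pi_t)$ over $\cN$ therefore tends to $1/(12(1-\gamma))>0$.
\end{example}

\begin{example}[The TD budget depends on the sampling distribution]\label{ex:td}
Take two states and two actions, and start in $s_0$. Every transition leads to $s_0$ with probability $q>0$ and to the other state otherwise. Both rewards equal $1$ for one action at $s_0$ and vanish elsewhere, and the cost and its limit are zero. Run TD from the zero table with stationary sampling and a budget independent of $q$. For any fixed $T$, as $q\to0$, the probability that an entry at $s_0$ is ever updated tends to $0$. If none is updated, the policy at $s_0$ stays uniform, and $G(\pi_\out)\ge\frac12$ against an optimal $\pi^*$.
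\end{example}

\section{Conclusion}

With the repairs above, the convergence and safety guarantees of CR-MOPO follow from one regret bound and two elementary noise estimates. The weight rule enters only through Assumption~\ref{ass}. We have not settled whether the uniform draw controls the unscaled gap for the particular weights that CA-NPG selects under unequal preferences.

\appendix
\section{Proof}\label{app}

We first prove a deterministic lemma, and then treat TD learning in Section~\ref{app:td} and unbiased estimation in Section~\ref{app:mc}. We quote Hoeffding's lemma and the Azuma--Hoeffding inequality \cite{hoeff,azuma}:
\begin{itemize}
\item[(H1)] If $X$ lies in an interval of length $b$, then $\log\EE e^X\le\EE X+b^2/8$.
\item[(H2)] Let $X_k$ be martingale differences. If, given the past, $X_k$ lies in an interval of deterministic length $b_k$, then $\PP(|\sum_kX_k|>y)\le2\exp(-2y^2/\sum_kb_k^2)$ for $y>0$.
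\end{itemize}

For a table $g$ on $\cS\times\cA$, define the linear functional
\[
\langle g\rangle_t=\sum_s\nu^*(s)\sum_a\bigl(\pi^*(a\mid s)-\pi_t(a\mid s)\bigr)g(s,a).
\]
If the entries of $g$ lie in an interval of length $b$, then $|\langle g\rangle_t|\le b$. Put
\[
\zeta_t^i=\frac{\langle Q_i^{\pi_t}-\bar Q_i^t\rangle_t}{1-\gamma},\qquad
M=\sum_{t\in\cN}\sum_{i=1}^m u_t^i\zeta_t^i,\qquad N=|\cN|.
\]
Call an entry of $\bar Q_i^t$ \emph{accurate} if it is within $\eps R$ of the same entry of $Q_i^{\pi_t}$. If all its entries are accurate, then $|\zeta_t^i|\le2\eps R/(1-\gamma)$. Call $\bar J_i^t$ accurate if it is within $\eps R$ of $\EE_{\rho\cdot\pi_t}\bar Q_i^t$. Let $\cE$ be the event that all cost entries and all batch means in the run are accurate.

\begin{lemma}[Pathwise bound]\label{lem:path}
On $\cE$ we have $N\ge1$, $f_i(\pi_t)-c_i\le\beta+2\eps R$ for all $t\in\cN$ and $i>m$, and
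\begin{equation}\label{eq:path}
\EE_\out G(\pi_\out)\le\frac1{B_2}\left(6U\eps+\frac{(M-4U\eps T)_+}{N}\right).
\end{equation}
\end{lemma}

\begin{proof}
The entries of $g_t$ all lie in $[0,2U]$ or all lie in $[-2U,0]$. By \eqref{eq:update} and (H1),
\begin{align*}
\log\frac{\pi_{t+1}(a\mid s)}{\pi_t(a\mid s)}
&=\eta g_t(s,a)-\log\EE_{a'\sim\pi_t(\cdot\mid s)}e^{\eta g_t(s,a')}\\
&\ge\eta g_t(s,a)-\eta\,\EE_{a'\sim\pi_t(\cdot\mid s)}g_t(s,a')-\eta^2U^2/2 .
\end{align*}
Average over $s\sim\nu^*$ and $a\sim\pi^*(\cdot\mid s)$, and sum over $t$. The left side telescopes to $\EE_{\nu^*}[\KL(\pi^*\|\pi_0)-\KL(\pi^*\|\pi_T)]\le D$. Since $D\le\eps^2T$, we obtain the regret bound
\begin{equation}\label{eq:regret}
\sum_{t=0}^{T-1}\langle g_t\rangle_t\le\frac D\eta+\frac{\eta U^2T}2=U\eps T+\frac{UD}{2\eps}\le2U\eps T .
\end{equation}

Telescoping $V_i^{\pi_t}$ along a trajectory of $\pi^*$ gives the performance difference identity
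\begin{align}
f_i(\pi^*)-f_i(\pi_t)
&=\EE_{\pi^*}\sum_{h\ge0}\gamma^h\bigl(r_i(s_h,a_h)+\gamma V_i^{\pi_t}(s_{h+1})-V_i^{\pi_t}(s_h)\bigr)\notag\\
&=\frac{\langle Q_i^{\pi_t}\rangle_t}{1-\gamma}
=\frac{\langle\bar Q_i^t\rangle_t}{1-\gamma}+\zeta_t^i .\label{eq:pd}
\end{align}

On $\cE$ we have $|\bar J_i^t-f_i(\pi_t)|\le2\eps R$ for all $i>m$, which gives the claimed cost bound at accepted steps. At any other step, $f_{i_t}(\pi_t)>c_{i_t}+\beta-2\eps R$, whereas $f_{i_t}(\pi^*)\le c_{i_t}$. So \eqref{eq:pd} and the definition of $G$ give
\begin{align*}
\langle g_t\rangle_t&=f_{i_t}(\pi_t)-f_{i_t}(\pi^*)+\zeta_t^{i_t}
\ge\beta-2\eps R-\frac{2\eps R}{1-\gamma}\ge6U\eps &&(t\notin\cN),\\
\langle g_t\rangle_t&\ge\|u_t\|_1G(\pi_t)-\sum_{i=1}^m u_t^i\zeta_t^i &&(t\in\cN).
\end{align*}
Substituting both into \eqref{eq:regret} yields
\[
\sum_{t\in\cN}\|u_t\|_1G(\pi_t)\le6U\eps N+M-4U\eps T .
\]
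If $N=0$, this reads $0\le-4U\eps T$, which is false. Hence $N\ge1$. To obtain \eqref{eq:path}, replace $M-4U\eps T$ by its positive part and divide by $\sum_{t\in\cN}\|u_t\|_1\ge B_2N$.
\end{proof}

\paragraph{A union bound.} By (H2), a mean of at least $n$ independent variables in $[0,2R]$ misses its expectation by more than $\eps R$ with probability at most $2e^{-n\eps^2/2}\le2e^{-\Lambda}$. This applies, conditionally on the earlier samples, to each batch mean and each Monte Carlo cost entry. A run has at most $2(m+p)|\cS||\cA|T=\delta/(2e^{-\Lambda})$ entries and batch means in all. So any collection of them, each inaccurate with probability at most $2e^{-\Lambda}$, is simultaneously accurate with probability at least $1-\delta$.

\subsection{TD Learning}\label{app:td}

\begin{lemma}\label{lem:td}
Under \eqref{eq:K}, each entry of a TD table $\bar Q_i^t$ is inaccurate with probability at most $2e^{-\Lambda}$.
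\end{lemma}

\begin{proof}
Condition on the history before iteration $t$. Write $K=K_{\mathrm{TD}}$, $\omega=(1-\gamma)\kappa_t$ and $e_k=Q_k-Q_i^{\pi_t}$. Let $P$ be the transition matrix of $\pi_t$ on state-action pairs. Let $z_k$ be the increment $Q_k-Q_{k-1}$ minus its conditional mean. The Bellman equation gives
\[
e_k=A_ke_{k-1}+z_k,\qquad A_k=I-\ell_k\operatorname{diag}(d_t)(I-\gamma P).
\]
The matrix $A_k$ is deterministic and nonnegative, with row sums at most $1-\omega\ell_k$. Hence $\|A_K\cdots A_{k+1}\|_\infty\le\phi_k:=\prod_{j=k+1}^K(1-\omega\ell_j)$. Unrolling from $h=\lfloor K/2\rfloor$ gives
\[
e_K=A_K\cdots A_{h+1}e_h+\sum_{k=h+1}^KA_K\cdots A_{k+1}z_k .
\]
By \eqref{eq:K}, the first term has sup norm at most $R\phi_h\le Re^{-\omega K^{1-\sigma}/2}\le Re^{-\Lambda}\le\eps R/2$.

Since $\|Q_k-Q_{k-1}\|_\infty\le\ell_kR$, each coordinate of the sum satisfies the hypothesis of (H2) with $b_k=2R\ell_k\phi_k$. The identity $\omega\ell_k\phi_k=\phi_k-\phi_{k-1}$ shows that $\sum_k\ell_k\phi_k\le1/\omega$. Therefore
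\[
\sum_{k=h+1}^Kb_k^2\le\frac{4R^2\ell_{h+1}}\omega\le\frac{8R^2}{\omega K^\sigma}.
\]
So a given coordinate of the sum exceeds $\eps R/2$ in absolute value with probability at most $2e^{-\eps^2\omega K^\sigma/16}\le2e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first part]
By Lemma~\ref{lem:td} and the union bound, all entries and batch means are accurate with probability at least $1-\delta$. In that case $\cE$ holds and $M\le2U\eps T$. The positive part in \eqref{eq:path} vanishes, and Lemma~\ref{lem:path} gives every claim.
\end{proof}

\subsection{Unbiased Q-Estimation}\label{app:mc}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second part]
The weights $u_t$ may depend on the current noise, so we replace them by the previous weights. If $t$ is the $\tau$th accepted iteration, put $X_t=\sum_{i=1}^m\widehat\lambda_{\tau-1}^i\zeta_t^i$. Otherwise put $X_t=0$. Let $M'=\sum_tX_t$. We have $|\zeta_t^i|\le3R/(1-\gamma)$ and $|\widehat\lambda_\tau^i-\widehat\lambda_{\tau-1}^i|\le(1-\alpha_\tau)B_1$, so
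\begin{equation}\label{eq:mom}
M-M'\le3U\sum_{\tau=1}^T\frac1{2\sqrt\tau}\le3U\sqrt T\le3U\eps T .
\end{equation}

Condition on the earlier iterations and on the cost tables and batch of iteration $t$. This fixes $\pi_t$, the previous weights, and whether $t$ is accepted. The reward tables remain unbiased, with entries in $[0,2R]$. Thus $X_t$ has conditional mean zero and lies in an interval of length $4U\mathbf 1_{\{t\in\cN\}}$. Applying (H1) to one iteration at a time gives
\[
\EE\exp\bigl(qM'-2q^2U^2N\bigr)\le1\qquad\text{for all }q>0 .
\]
Let $Z=(M'-U\eps T)_+/\max\{N,1\}$. For $x>0$, Markov's inequality with $q=x/(2U^2)$ gives
\[
\PP(Z>x)\le\PP(M'-xN>U\eps T)\le e^{-x\eps T/(2U)} .
\]
Integrating over $x$ gives $\EE Z\le2U/(\eps T)\le2U\eps$.

On $\cE$, Lemma~\ref{lem:path} and \eqref{eq:mom} give $\EE_\out G(\pi_\out)\le(6U\eps+Z)/B_2$ and $f_i(\pi_\out)-c_i\le\beta+2\eps R$ for $i>m$. By the union bound, $\cE$ fails with probability at most $\delta=T^{-1/2}\le\eps$. In that case we use $G\le R\le U/B_2$ and $f_i-c_i\le R$, which hold because $B_2\le mB_1$ and $c_i\ge f_i(\pi^*)\ge0$. Altogether,
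\[
\EE\,G(\pi_\out)\le\frac{(6+2+1)U\eps}{B_2}\le\frac\beta{B_2},
\qquad
\EE f_i(\pi_\out)-c_i\le\beta+3\eps R. \qedhere
\]
\end{proof}

\end{document}
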